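\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{eurosym}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\imp}{\lambda_{imp}}
\newcommand{\expo}{\lambda_{exp}}
\newcommand{\iloc}{\lambda_{iloc}}
\newcommand{\eloc}{\lambda_{eloc}}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}
\newcommand{\Td}{\mathcal{T}_d}

\begin{document}

\title{Valuing Shared Electricity from Meter Readings: Optimal Equilibria in Renewable Energy Communities and the Number of Retail Price Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the cheapest day-ahead schedule of a renewable energy community can be a Nash equilibrium, if bills are computed from meter readings alone, add up to the community cost, and keep participation voluntary. Members own generation, lossless batteries and fully modular appliances. They minimize their bills and anticipate their own influence on them. Export prices lie below import prices, and daylight price periods last at least four metering steps. When the sharing fee and the peak tariff are moderate compared with the retail spread, we give a complete answer. A billing with an optimal equilibrium in every community exists if and only if there is no sharing fee, peak tariff or quadratic grid cost, and at most one retail price lies strictly between the lowest export price and the highest daylight import price. A constant internal price with the pro-rata key then suffices, for any number of members. With three members or more, every step-by-step billing that succeeds uses a constant price, equal to the intermediate retail price if there is one. With $k$ intermediate prices, a flat export price and none of the three charges, the largest fraction of the attainable saving that a lottery over convex billings can guarantee at the best equilibrium is exactly $1/(1+\lfloor k/2\rfloor)$. For volumetric tariffs we also treat fixed internal prices with larger fees, and compute an optimal equilibrium by convex programming.
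\end{abstract}

\section{Introduction}
European law allows the members of a Renewable Energy Community (REC) to share the electricity they produce, and requires participation to be voluntary \cite{Dir}. Sharing is usually an accounting operation. Each household runs its own devices, the meters are read, a key divides the local surplus among those who were consuming, and the shared energy is settled at an internal price \cite{Mus,LK}. The community must therefore choose a billing without knowing the flexibility of its members, who then schedule in response to it.

Sadoine, De Gr\`eve and Brihaye \cite{SDB} formulate the day-ahead problem of a REC both as an optimization problem and as a game, and ask whether the two agree. In their design with an internal pool (D2), the social optimum is a generalized Nash equilibrium when the total cost is split in fixed proportions, an approach that goes back to \cite{MR}. With volumetric and peak grid tariffs, the variational equilibria of their step-by-step billing are optimal as well (see \cite[Sec.~3.1.3]{SBD}). These results leave the question open for a community billed from its meters. The proportions are computed from the private constraints of the members, and may charge a member more than she would pay alone. Moreover, the pool balance is a shared equality constraint, so a deviating member cannot change her net exchange with the pool. A real household changes it by switching on a device.

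Other work reaches efficiency under different assumptions. Alahmed and Tong \cite{AT} attain the optimum with a dynamic internal price and price-taking members. Fabi \textit{et al.} \cite{FNLF} let prices vary with the supply-to-demand ratio and study a mean-field limit. With ten strategic households, the approximate equilibria computed in \cite{FL} capture 83--88\% of the planner's surplus. Bids or other messages give asymptotic \cite{CZLM} or exact \cite{WA} optimality. Moulin \cite{Mou} characterizes efficient cost sharing when users have general private utilities. Krogmann \textit{et al.} \cite{KLSS} study the best and worst equilibria of battery owners under prices set by a third party. To our knowledge, it has not been determined when a balanced and voluntary billing can make the exact optimum of a finite community an equilibrium from meter readings alone.

We study this question in the prosumer model of \cite{SDB}, under the two tariff assumptions of Section \ref{sec:cost}. Our contributions are the following.
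\begin{enumerate}
\item For moderate sharing fees and peak tariffs, we characterize the tariffs for which such a billing exists (Theorem \ref{thm:main}). The impossibility part covers all billings, including those that are discontinuous, treat members differently or use the readings of the whole day. The possibility part covers flat and day/night import tariffs with a flat export price and no fee, peak tariff or quadratic grid cost.
\item In that characterization, whenever some billing succeeds, a constant internal price with an ordinary sharing key does. With at least three members, no step-by-step billing of another form succeeds (Theorem \ref{thm:unique}). For volumetric tariffs with fees of any admissible size, we give a test on fixed internal prices (Theorem \ref{thm:bands}). When the test is passed, a convex program yields an optimal equilibrium for the fixed-share key (Theorem \ref{thm:comp}).
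\item For volumetric tariffs with many price levels, a flat export price and no fee, we find the exact fraction of the saving that lotteries over convex billings can guarantee at the best equilibrium (Theorem \ref{thm:share}).
\end{enumerate}

Several ideas come from economic theory. Our impossibility arguments use members who are all pivotal, as in Myerson and Satterthwaite \cite{MS}. The necessity of a posted price echoes Hagerty and Rogerson \cite{HR} on bilateral trade. Rationing at fixed prices goes back to Dr\`eze \cite{Dre}, and our fixed-share key is a weighted form of the uniform rule \cite{Spr}, whose least-squares description appears in \cite{ST}. Flow constraints and few preference levels are known to reconcile incentives with efficiency in allocation without money \cite{BM,BIMS,MW}. In those works agents report preferences to a planner. Here they choose loads, and each of them may buy, sell and store.

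Section \ref{sec:frame} sets out the community framework and Section \ref{sec:problem} the scheduling problems. Section \ref{sec:analysis} contains the theorems, with some proofs deferred to the appendices. Section \ref{sec:case} applies them to the tariff of \cite{SDB} and to existing pricing rules, and Section \ref{sec:concl} concludes.

\section{Community Framework}\label{sec:frame}
We use design D2 of \cite{SDB}, with the metering step as the unit of time. We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$.

\subsection{Prosumer Profile}
There are $N\geq2$ members and a set $\mathcal T=\{1,\dots,T\}$ of steps. Generation can only occur in a nonempty set $\Td\subseteq\mathcal T$ of \emph{daylight} steps, possibly all of $\mathcal T$. The others are \emph{night} steps.

Member $i$ has a base load $d_i\geq0$ and a generation $g_i\geq0$ that vanishes at night. She schedules her appliances $x_{i,a}$ and the charge $c_i$ of her battery, subject to
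\begin{gather*}
0\leq x_{i,a}^t\leq M_{i,a}\delta_{i,a}^t,\qquad \sum_t x_{i,a}^t=E_{i,a},\\
-M_i^{dis}\leq c_i^t\leq M_i^{ch},\qquad 0\leq e_i^0+\sum_{h\leq t}c_i^h\leq E_i^{st},\qquad \sum_t c_i^t=0,
\end{gather*}
where $\delta_{i,a}\in\{0,1\}^T$ marks the steps allowed for appliance $a$. Her net load is
\begin{equation}\label{eq:load}
l_i^t=d_i^t-g_i^t+c_i^t+\sum_a x_{i,a}^t,\qquad -g_i^t\leq l_i^t\leq l_i^{max}.
\end{equation}
Her feasible net loads form a polytope $\Omega_i\subset\mathbb R^T$, on which the daily total $\sum_t l_i^t$ is constant. A \emph{community} is any choice of these data for which $\Omega=\prod_i\Omega_i$ is nonempty.

A \emph{reading} is an array $l=(l_i^t)$ whose night entries are nonnegative. We write $l^t\in\mathbb R^N$ for its entries at step $t$, and
\[
D^t=\sum_i (l_i^t)^+,\qquad S^t=\sum_i (l_i^t)^-,\qquad L^t=D^t-S^t .
\]

\subsection{Cost Structure}\label{sec:cost}
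All members face the same public \emph{tariff}. It has an import price $\imp^t$ at each step. At each daylight step it has an export price $\expo^t$ and a fee $\gamma^t\geq0$ on shared energy. In \cite{SDB}, this fee is the gap between the internal buying and selling prices. Volumetric grid charges can be included in $\imp^t$ and $\gamma^t$. There are also a peak tariff $\beta\geq0$ and an upstream grid coefficient $\alpha\geq0$. The tariff is \emph{volumetric} if $\alpha=\beta=0$. We write $\gamma=0$ when all fees vanish.

Two distinct daylight steps are \emph{twins} if they have the same prices and the same fee. We assume throughout:
\begin{itemize}
\item[\textbf{A1)}] Every export price is strictly below every import price, and $\kappa^t:=\imp^t-\expo^t-\gamma^t>0$ for $t\in\Td$.
\item[\textbf{A2)}] Every daylight step has at least three twins.
\end{itemize}
For instance, \textbf{A2} holds for hourly prices with quarter-hourly metering.

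The stand-alone bill of a member and the total cost of the REC are
\begin{align}
B(l_i)&=\sum_{t}\imp^t(l_i^t)^+-\sum_{t\in\Td}\expo^t(l_i^t)^-+\beta\max_t\,(l_i^t)^+,\\
f(l)&=\sum_iB(l_i)-\sum_{t\in\Td}\kappa^t\min(D^t,S^t)+\alpha\sum_t(L^t)^2.\label{eq:f}
\end{align}
This is the D2 cost once the pool exchanges have been optimized. For a volumetric tariff, $f=\sum_tf^t(l^t)$, where $f^t=\imp^tL^t$ at night and
\begin{equation}\label{eq:ft}
f^t=\expo^tL^t+\gamma^tD^t+\kappa^t(L^t)^+\qquad(t\in\Td).
\end{equation}
Hence $f$ is convex for every tariff, and piecewise linear for volumetric ones.

The import and export prices are the \emph{retail prices}. Let
\[
\lo=\min_{t\in\Td}\expo^t,\qquad \hi=\max_{t\in\Td}\imp^t .
\]
A retail price $v$ is \emph{intermediate} if $\lo<v<\hi$. We count distinct values. A flat tariff has no intermediate price. A tariff with one export price and two import prices has at most one.

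\section{Day-Ahead Scheduling Problem}\label{sec:problem}

\subsection{Centralized Model and Benchmark}
A schedule is \emph{optimal} if it minimizes $f$ on $\Omega$. Without a community, member $i$ would choose a minimizer $l_i^0$ of $B$ on $\Omega_i$. For volumetric tariffs, the \emph{saving} of a schedule and the attainable saving are
\[
W(l)=\sum_iB(l_i^0)-f(l),\qquad W^*=\max_{l\in\Omega}W(l).
\]

\subsection{Noncooperative Games}
A \emph{billing} is any map from readings $l$ to bills $(b_1(l),\dots,b_N(l))$. It may depend on the tariff and on $N$, but not on the sets $\Omega_i$. It is \emph{admissible} if the following hold at every reading.
\begin{itemize}
\item[\textbf{P1)}] Budget balance: $\sum_ib_i(l)=f(l)$.
\item[\textbf{P2)}] Voluntary participation: $b_i(l)\leq B(l_i)+\alpha\sum_t(L^t)^2$ for every $i$.
\end{itemize}
For $\alpha=0$, \textbf{P2} is needed to retain members who have no flexibility. For $\alpha>0$ it is deliberately weak, since any member may be charged the whole upstream cost.

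A schedule $l\in\Omega$ is a Nash equilibrium (NE) if each $l_i$ minimizes $b_i(\cdot,l_{-i})$ on $\Omega_i$.

\begin{defi}
A billing \emph{sustains the optimum} if every community has an optimal NE.
\end{defi}

A billing is \emph{step-by-step} if $b_i(l)=\sum_tb_i^t(l^t)$. We call it \emph{convex} if each $b_i$ is convex in $l_i$ and vanishes when $l_i=0$.

\begin{rem}\label{rem:all}
One cannot ask for all equilibria to be optimal, even if $\alpha=\beta=\gamma=0$. Take three twins. Member 1 can export one unit at the first or the third, and member 2 can import one unit at the second or the third. When nothing is shared, \textbf{P1} and \textbf{P2} force $b_i=B(l_i)$. Avoiding the third step is thus a NE under every admissible billing, and it is not optimal. Section \ref{sec:comp} returns to equilibrium selection.
\end{rem}

\subsection{Energy Sharing}
Let $y\in\mathbb R^N$ be the loads at a daylight step, and $Y=\sum_iy_i$. A \emph{key} leaves to each member a residual $r_i(y)$, to be traded at retail prices, such that $\sum_ir_i=Y$ and
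\[
0\leq r_i\leq y_i^+\ \text{ if }Y\geq0,\qquad -y_i^-\leq r_i\leq0\ \text{ if }Y\leq0 .
\]
The remainder $z_i=y_i-r_i$ is her exchange with the pool. Fix internal prices with $\expo^t\leq\eloc^t$ and $\iloc^t=\eloc^t+\gamma^t\leq\imp^t$. \emph{Energy sharing} is the step-by-step billing that charges $\imp^ty_i$ at night and, at daylight steps,
\begin{align}
b_i^t(y)&=\iloc^tz_i^+-\eloc^tz_i^-+\imp^tr_i^+-\expo^tr_i^-\label{eq:bill}\\
&=\eloc^ty_i+\gamma^ty_i^++(\imp^t-\iloc^t)r_i^++(\eloc^t-\expo^t)r_i^-.\label{eq:bill2}
\end{align}
For volumetric tariffs it is admissible. It is then the continuous billing of \cite{SDB}, with the pool exchanges set by the key. Sharing is \emph{at the constant price} $p$ if $\iloc^t=\eloc^t=p$ on $\Td$.

A key is \emph{regular} if it is continuous and $r_i^+$ and $r_i^-$ are convex in $y_i$. The billing is then continuous and convex. Since $0\leq r_i^\pm\leq y_i^\pm$ on the whole real line, the slopes of $r_i^+$ in $y_i$ lie in $[0,1]$, and those of $r_i^-$ in $[-1,0]$. Two usual keys are regular. We describe them for $Y>0$; the case $Y<0$ is symmetric.
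\begin{enumerate}
\item \textbf{Pro-rata key [PR].} Here $r_i=y_i^+Y/\sum_jy_j^+$. For $y_i>0$ we have $r_i^+=\big(y_i-Sy_i/(y_i+D_{-i})\big)^+$, where $S$ and $D_{-i}$ are the supply and the demand of the others. This is convex and remains so when extended by zero to $y_i\leq0$.
\item \textbf{Fixed-share key [FS].} The supply is offered in proportion to weights $K_i>0$, and unused shares are offered again until none is left. Thus $z_i=\min(y_i,K_i\mu)$, where $\mu\geq0$ makes $\sum_iz_i=0$. Equivalently, $r_i^+=(y_i-K_i\mu_i)^+$, where $\mu_i\geq0$ solves $K_i\mu_i+\sum_{j\neq i}\min(y_j,K_j\mu_i)=0$. As $\mu_i$ is continuous and independent of $y_i$, the key is regular. By the KKT conditions, $z$ is the unique solution of
\begin{equation}\label{eq:proj}
\min\sum_i\frac{z_i^2}{K_i}\quad\text{s.t.}\quad\sum_iz_i=0,\quad z\leq y\text{ if }Y\geq0,\quad z\geq y\text{ if }Y\leq0 .
\end{equation}
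\end{enumerate}

\section{Analysis and Resolution}\label{sec:analysis}

\subsection{Existence of Optimal Equilibria}

\begin{thm}\label{thm:main}
Suppose that the fees and the peak tariff are moderate, in the sense that
\begin{equation}\label{eq:mod}
2\gamma^t+\beta<\imp^t-\expo^t\qquad\text{for all }t\in\Td .
\end{equation}
For every $N\geq2$, the following are equivalent.
\begin{enumerate}
\item Some admissible billing sustains the optimum.
\item $\alpha=\beta=\gamma=0$, and there is at most one intermediate price.
\end{enumerate}
In that case, let $p$ be the intermediate price, or any number in $[\lo,\hi]$ if there is none. Energy sharing at the constant price $p$ sustains the optimum with every regular key.
\end{thm}

The positive part follows from a test that does not need \eqref{eq:mod}. A \emph{band} is an interval $I$ with a price $p(I)$ attached to it. The bands of a tariff with internal prices are:
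\begin{itemize}
\item the selling band $[\expo^t,\imp^t-\gamma^t]$ of each $t\in\Td$, with price $\eloc^t$;
\item the buying band $[\expo^t+\gamma^t,\imp^t]$ of each $t\in\Td$, with price $\iloc^t$;
\item the point $\{v\}$ for each retail price $v$, with price $v$.
\end{itemize}
The internal prices are \emph{compatible} if, for all bands $I$ and $J$,
\begin{equation}\label{eq:comp}
\min I<\max J\quad\Longrightarrow\quad p(I)\leq p(J).
\end{equation}
In particular, two bands whose interiors meet must carry the same price.

\begin{thm}\label{thm:bands}
Consider energy sharing under a volumetric tariff.
\begin{enumerate}
\item If the internal prices are compatible, it sustains the optimum for every $N$ and every regular key.
\item If they are not, and $N$ exceeds a bound that depends only on the prices, it sustains the optimum with no regular key.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:unique}
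Let $\alpha=\beta=\gamma=0$ and $N\geq3$. Every admissible step-by-step billing that sustains the optimum is energy sharing at a constant price $p$, with some key at each daylight step. Every intermediate price equals $p$.
\end{thm}

Theorem \ref{thm:main} shows that, under \eqref{eq:mod}, no billing succeeds where a constant price fails. Theorem \ref{thm:unique} shows that the retail tariff can dictate the value of local electricity, whatever the devices of the members. We prove Theorems \ref{thm:bands}.1 and \ref{thm:main} here, and the other statements in Appendix \ref{app:A}.

\subsubsection{Construction of an Optimal Equilibrium}
Let $u_t$ be the unit vector of step $t$. A \emph{shift} from $s$ to $t\neq s$ adds a positive multiple of $u_t-u_s$ to the load of one member. It is \emph{feasible} if small multiples keep her load in $\Omega_i$. Its \emph{slope} for a function is the one-sided derivative in that direction. We write $\partial^+$ and $\partial^-$ for right and left derivatives in the load of that member. The slope for a step-by-step bill is thus $\partial^+b_i^t-\partial^-b_i^s$.

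The first lemma is a standard property of network flows.

\begin{lemma}\label{lem:exch}
Let $\phi(l_i)=\sum_t\phi^t(l_i^t)$, with each $\phi^t$ convex on $\mathbb R$. A point $l_i\in\Omega_i$ minimizes $\phi$ on $\Omega_i$ if and only if every feasible shift has a nonnegative slope for $\phi$.
\end{lemma}
\begin{proof}
Necessity is clear. For sufficiency, build a network with a root, a meter node and a battery node for each step, and a node for each appliance. The arc from the root to meter node $t$ carries $l_i^t$. The arcs leaving that node carry $x_{i,a}^t$ and $c_i^t$. Arcs between consecutive battery nodes carry the state of charge. The constraints of the member are then arc bounds and fixed node balances.

Let $l_i'\in\Omega_i$. The difference between flows realizing $l_i'$ and $l_i$ is a circulation. It is therefore a sum of flows on simple cycles that agree with it in sign on every arc \cite[Sec.~3.5]{AMO}. Each of these can be added alone to the flow of $l_i$. A cycle through the root changes the net load by a shift, and the other cycles do not change it. Hence $l_i'-l_i=\sum_n\nu_n(u_{t_n})-\sum_n\nu_n(u_{s_n})$, where $\nu_n>0$, each shift from $s_n$ to $t_n$ is feasible, and no step is both an origin and a destination. By convexity,
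\[
\phi(l_i')-\phi(l_i)\geq\sum_n\nu_n\big(\partial^+\phi^{t_n}-\partial^-\phi^{s_n}\big)\geq0.\qedhere
\]
\end{proof}

The next lemma replaces the potential function of \cite{SDB} by a condition on signs.

\begin{lemma}\label{lem:fix}
Consider a continuous step-by-step billing with each $b_i$ convex in $l_i$, and a convex piecewise linear function $\Phi$ on $\Omega$. Suppose that every feasible shift with a positive slope for $\Phi$ has a nonnegative slope for the bill of the member who makes it. Then some minimizer of $\Phi$ on $\Omega$ is a NE.
\end{lemma}
\begin{proof}
The set $\Omega^*$ of minimizers is nonempty, compact and convex. For such a joint strategy set, and continuous costs convex in each player's own variable, Rosen's theorem \cite[Thm.~1]{Ros} gives $l\in\Omega^*$ such that $b_i(l)\leq b_i(l_i',l_{-i})$ whenever $(l_i',l_{-i})\in\Omega^*$.

Take a feasible shift of member $i$ at $l$. Its slope for $\Phi$ is nonnegative. If it is zero, small shifts stay in $\Omega^*$ by piecewise linearity, so the slope for $b_i$ is nonnegative. If it is positive, the same holds by hypothesis. By Lemma \ref{lem:exch}, $l_i$ is a best response on all of $\Omega_i$.
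\end{proof}

\begin{lemma}\label{lem:band}
Consider energy sharing with a regular key under a volumetric tariff. For every reading, member $i$ and step $t$, there are bands $I$ and $J$ with
\[
\partial^-f^t\geq\min I,\quad\partial^-b_i^t\leq p(I),\qquad\partial^+f^t\leq\max J,\quad\partial^+b_i^t\geq p(J).
\]
\end{lemma}
\begin{proof}
At night take $I=J=\{\imp^t\}$. At a daylight step, \eqref{eq:ft}, \eqref{eq:bill2} and the bounds on the slopes of $r_i^\pm$ give the following, where $t$ is omitted.
\[
\begin{array}{l|c|c|c}
\text{case}&\partial^+f&\partial^+b_i&J\\\hline
y_i\geq0&\leq\imp&\geq\iloc&\text{buying}\\
y_i<0,\ Y\geq0&=\imp-\gamma&=\eloc&\text{selling}\\
y_i<0,\ Y<0&=\expo&\geq\expo&\{\expo\}
\end{array}
\]
\[
\begin{array}{l|c|c|c}
\text{case}&\partial^-f&\partial^-b_i&I\\\hline
y_i\leq0&\geq\expo&\leq\eloc&\text{selling}\\
y_i>0,\ Y\leq0&=\expo+\gamma&=\iloc&\text{buying}\\
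y_i>0,\ Y>0&=\imp&\leq\imp&\{\imp\}
\end{array}
\]
In each row, the last column gives the required band.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bands}.1]
Take a shift from $s$ to $t$ with a positive slope for $f$. Let $I$ be the band given by Lemma \ref{lem:band} at $s$, and $J$ the one given at $t$. Then $\min I\leq\partial^-f^s<\partial^+f^t\leq\max J$. Compatibility gives $\partial^-b_i^s\leq p(I)\leq p(J)\leq\partial^+b_i^t$, so Lemma \ref{lem:fix} applies with $\Phi=f$.
\end{proof}

\subsubsection{Obstructions for Arbitrary Billings}
A shift from a reading $l$ to a reading $l'$ is \emph{harmful} if $f$ is strictly increasing along the segment from $l$ to $l'$. By convexity, a positive slope at $l$ is enough.

\begin{lemma}\label{lem:test}
Suppose a billing sustains the optimum. If a harmful shift of member $i$ leads from $l$ to $l'$, then $b_i(l)\leq b_i(l')$.
\end{lemma}
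\begin{proof}
Write $l_i'=l_i+x(u_t-u_s)$. Give member $i$ one appliance of energy $x$, allowed at $s$ and $t$. Let her base load and generation be the positive and negative parts of $l_i-xu_s$, which is nonnegative at night. With large power limits, $\Omega_i$ is the segment $[l_i,l_i']$. Give every other member $j$ the fixed load $l_j$. The only optimum of this community is $l$, so $l$ is a NE.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume 2). A retail price below $\hi$ is $\lo$ or $p$, so it is at most $p$. A retail price above $\lo$ is $p$ or at least $\hi$, so it is at least $p$. By \textbf{A1}, $p$ thus lies between all export and all import prices. The same two facts give \eqref{eq:comp} for a point and a buying or selling band. For the other pairs \eqref{eq:comp} is immediate. Theorem \ref{thm:bands}.1 gives 1) and the last statement.

Now assume 1). In each step below, we build a reading at which Lemma \ref{lem:test} and \textbf{P2} keep the bills too low to cover the cost. Entries that are not mentioned are zero.

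\emph{Step 1: $\beta=\gamma=0$.} Take twins $s,t$ and $l_1=-l_2=\varepsilon(u_s-u_t)$, so that $f(l)=2(\gamma^t+\beta)\varepsilon$. Either member can cancel her load by one shift. By \eqref{eq:f} and \eqref{eq:mod}, its slope is
\[
2\kappa^t-(\imp^t-\expo^t)-\beta=\imp^t-\expo^t-2\gamma^t-\beta>0 .
\]
Hence $b_1(l)$ and $b_2(l)$ are at most $2\alpha\varepsilon^2$, and the other bills are at most $0$. By \textbf{P1}, $\gamma^t+\beta\leq2\alpha\varepsilon$ for every $\varepsilon>0$.

\emph{Step 2: $\alpha=0$.} Suppose $\alpha>0$ and number four twins $1,2,3,4$. On these steps $f=\sum_t\psi(L^t)$ for one strictly convex function $\psi$. A shift from $s$ to $t$ is therefore harmful whenever $L^s=L^t$. Take
\[
l_1=\varepsilon(1,-1,-2,2),\qquad l_2=\varepsilon(0,0,2,-2),\qquad L=\varepsilon(1,-1,0,0).
\]
Member 2 cancels her load by a harmful shift from 3 to 4. Member 1 cancels hers by shifting $\varepsilon$ from 4 to 3, then from 1 to 3, then from 4 to 2. The aggregate passes through $\varepsilon(1,-1,1,-1)$ and $\varepsilon(0,-1,2,-1)$, so each of the three shifts is harmful. Hence every bill at $l$ is at most $10\alpha\varepsilon^2$. As $f(l)\geq\kappa^1\varepsilon$, this contradicts \textbf{P1} for small $\varepsilon$.

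\emph{Step 3: at most one intermediate price.} Suppose $v<v'$ are intermediate. By \textbf{A2} there are four distinct steps $h,h',s,t$ such that $v$ occurs at $h$, $v'$ occurs at $h'$, and $s,t\in\Td$ satisfy $\imp^s=\hi$ and $\expo^t=\lo$. Let $\bar l$ be supported on $\{h,h'\}$, with entry $1$ where the price in question is an import price and $-1$ where it is an export price. Take
\[
l_1=\bar l+(u_{h'}-u_s)+(u_t-u_h),\qquad l_2=u_s-u_t .
\]
Steps $s$ and $t$ are balanced, so $f(l)=B(\bar l)+v'-v$. Member 1 returns to $\bar l$ by a shift from $h'$ to $s$, of slope $\hi-v'>0$, and a shift from $t$ to $h$, of slope $v-\lo>0$. Member 2 returns to $0$ by a shift of slope $\imp^t-\expo^s>0$. Hence $\sum_ib_i(l)\leq B(\bar l)<f(l)$, contradicting \textbf{P1}.
\end{proof}

\subsection{Tariffs with Many Price Levels}
When exact optimality is out of reach, one may ask how much of the saving can still be guaranteed.

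\begin{thm}\label{thm:share}
Let $\alpha=\beta=\gamma=0$. Suppose there are $k$ intermediate prices, and let $m=1+\lfloor k/2\rfloor$.
\begin{enumerate}
\item There are $m$ choices of internal prices, depending only on the tariff, with the following property. Under energy sharing with the key [FS], every community has one NE for each choice such that the $m$ savings add up to at least $W^*$.
\item Suppose the export price is the same at all daylight steps. Then there are $m$ communities with $W^*>0$ such that no admissible convex billing has a NE with a positive saving in two of them.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:B}. Consider a lottery over admissible convex billings, whose outcome is announced before the members schedule. By part 1, a uniform lottery obtains at least $W^*/m$ in expectation at the best equilibrium. By part 2, with a flat export price every lottery obtains at most $W^*/m$ in one of the $m$ communities. The best guarantee is then exactly $1/m$. Without randomization, it is $1$ for $k\leq1$ and $0$ for $k\geq2$.

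The physical goal of a REC is less sensitive to the tariff. As daily totals are fixed, minimizing the imports $\sum_t(L^t)^+$ also minimizes the exports. It therefore maximizes both the self-consumption and the self-sufficiency ratios of \cite{SDB}.

\begin{prop}\label{prop:scr}
Let $\beta=\gamma=0$ and $\alpha\geq0$, with any number of price levels. Share energy with a regular key, at a constant price $p$ lying between all export and all import prices. Split the upstream cost in fixed nonnegative proportions. Then every community has a NE that minimizes $\sum_t(L^t)^+$ on $\Omega$.
\end{prop}
\begin{proof}
A feasible shift from $s$ to $t$ has a positive slope for $\Phi=\sum_t(L^t)^+$ only if $L^s\leq0\leq L^t$, and then $s\in\Td$. By \eqref{eq:bill2}, the sharing bill satisfies $\partial^-b_i^s\leq p\leq\partial^+b_i^t$. The upstream cost has slope $2\alpha(L^t-L^s)\geq0$. Apply Lemma \ref{lem:fix}.
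\end{proof}

\subsection{Equilibrium Computation and Selection}\label{sec:comp}
Lemma \ref{lem:fix} relies on a fixed point. For the key [FS], the centralized problem gives an equilibrium directly. Let the pool exchanges $z_i^t$ be free variables that vanish at night and satisfy $\sum_iz_i^t=0$. Let $F_i(l_i,z_i)$ be the daily bill obtained from \eqref{eq:bill} with $r=l-z$, night imports included, and let $F=\sum_iF_i$.

\begin{thm}\label{thm:comp}
Consider a volumetric tariff with compatible internal prices. Among the minimizers of $F$ with $l\in\Omega$, let $(l,z)$ minimize
\[
Q(z)=\sum_{i,t}(z_i^t)^2/K_i .
\]
Then $z$ is the output of the key [FS] at the reading $l$, and $l$ is an optimal NE of energy sharing with that key. The exchanges and the individual bills are the same for all such $(l,z)$.
\end{thm}

For rational data, an optimal equilibrium is thus found in polynomial time, by one linear program and one convex quadratic program \cite{KTK}. At this point the centralized model and the game agree on every individual bill.

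\begin{proof}
A daylight step contributes to $F$ the amount
\[
\expo^tL^t+\kappa^t\sum_i(r_i^t)^++\gamma^t\sum_i\big((r_i^t)^++(z_i^t)^+\big)\geq f^t(l^t).
\]
Every key gives equality. Equality also forces $\sum_i(r_i^t)^+=(L^t)^+$, which means that $z^t$ is feasible in \eqref{eq:proj}. So $l$ is optimal and $z$ is the output of [FS]. By strict convexity of $Q$, $z$ is unique. Given $z$, each $l_i$ minimizes $F_i(\cdot,z_i)$ on $\Omega_i$, so the bills are unique too.

Suppose $l$ is not a NE. By Lemma \ref{lem:exch}, some member $i$ has a feasible shift from $s$ to $t$ with a negative slope for $b_i$. Its slope for $f$ is not positive, by the proof of Theorem \ref{thm:bands}.1. Hence $\partial^-f^s=\partial^+f^t$, and small shifts remain optimal.

We first exclude the case where $L^t<0$ and $r_i^t=0$. There, let $J$ be the buying band of $t$ if $l_i^t\geq0$, and its selling band otherwise. Then $\partial^+f^t=\min J<\max J$ and $\partial^+b_i^t=p(J)$. The band $I$ of Lemma \ref{lem:band} at $s$ satisfies $\min I<\max J$. So $\partial^-b_i^s\leq p(I)\leq p(J)$, and the slope for $b_i$ is not negative. The case where $L^s>0$ and $r_i^s=0$ is excluded symmetrically.

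In all other cases, the old exchanges remain feasible in \eqref{eq:proj} at every daylight step after a small shift. The value of $Q$ cannot decrease, and \eqref{eq:proj} has a unique solution, so $z$ does not change. The other bills are then unchanged, and so is $f$. By \textbf{P1}, $b_i$ is unchanged, a contradiction.
\end{proof}

In the setting of Theorem \ref{thm:main}, the other equilibria are failures of coordination, like the one in Remark \ref{rem:all}.

\begin{prop}\label{prop:pareto}
Assume condition 2) of Theorem \ref{thm:main}, and share energy at the price $p$ of that theorem with [PR] or [FS]. A NE is not optimal if and only if some feasible schedule lowers one bill and raises none.
\end{prop}

The proof is in Appendix \ref{app:C}.

\section{Results and discussion}\label{sec:case}

\subsection{Use case}
The use case of \cite{SDB} has hourly steps and two price periods. From 4:00 to 21:00, the import and export prices are 0.16 and 0.04 \euro/kWh, and the internal prices are 0.13 and 0.05 \euro/kWh. In the other period the import price is 0.08 \euro/kWh. We assume that nothing is generated in that period, and first set $\alpha=\beta=0$. The fee is 0.08, and the bands are as follows.
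\begin{center}
\begin{tabular}{|l|ccccc|}\hline
Band&$\{0.04\}$&$[0.04,0.08]$&$\{0.08\}$&$[0.12,0.16]$&$\{0.16\}$\\
Price&0.04&0.05&0.08&0.13&0.16\\\hline
\end{tabular}
\end{center}
No band extends beyond the start of the next, and the prices increase. These prices are therefore compatible, and every community has an optimal NE under [PR] and under [FS]. A lower fee does not always help. For $0<\gamma<0.06$, no admissible billing sustains the optimum, by Theorem \ref{thm:main}.

With no fee, the only intermediate price is 0.08. Local electricity must then be valued at the \emph{off-peak import price}, although it is traded during the day. At a higher price, a consumer runs her appliance at night while a neighbor exports at 0.04. At a lower price, a producer runs hers on her own generation while a neighbor imports at 0.16.

Still with no fee, the peak tariff of the use case, $\beta\approx0.11$, satisfies \eqref{eq:mod}. Either of the two grid charges of \cite{SDB} then rules out every admissible billing. Proposition \ref{prop:scr} still applies if only the upstream charge is kept.

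\subsection{Existing pricing rules}
Let $\alpha=\beta=\gamma=0$. The mid-market rate (see \cite{FL}) is [PR] at the midpoint of the import and export prices. Under a flat tariff it has an exactly optimal NE in every community. Under the day/night tariff above it does not, since it uses 0.10 in place of 0.08.

The supply-demand ratio and hyperbolic rules of \cite{FL} let the price of the fully served side vary with the imbalance, when export prices are positive. By Theorem \ref{thm:unique}, for $N\geq3$ they sustain the optimum under no such tariff. This does not conflict with results for price-taking members \cite{AT,FNLF}, as our members take their effect on the price into account.

\section{Conclusion}\label{sec:concl}
We studied balanced and voluntary billings that use meter readings only. For moderate fees and peak tariffs, one of them sustains the optimum exactly when the tariff is volumetric, sharing is free of charge, and there is at most one intermediate retail price. A constant internal price with an ordinary key is then enough. With $k$ intermediate prices and a flat export price, lotteries over convex billings guarantee exactly the fraction $1/(1+\lfloor k/2\rfloor)$ of the saving.

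These results concern the best equilibrium, at which some members may be indifferent between several schedules. The positive ones rely on perfect forecasts, lossless storage, modular appliances, a common tariff and the absence of discomfort costs. We have not classified arbitrary billings when \eqref{eq:mod} fails, which is the case for the complete tariff of the use case in \cite{SDB}. That classification remains open, as does the exact guarantee when the export price varies.

\appendix
\section{Necessary Conditions on Internal Prices}\label{app:A}

\subsection{Proof of Theorem \ref{thm:bands}.2}
Take bands with $\min I<\max J$ and $\eta=p(I)-p(J)>0$. Let $\Gamma=\hi-\lo$ and $N>1+2\Gamma/\eta$. The two bands are not both points, so by \textbf{A2} they occur at distinct steps $s$ and $t$.

Let $y=(2,\dots,2,3-2N)$, whose sum is 1. Both $r_i(y)$ and $|r_i(-y)|$ sum to 1 over $i<N$. Hence some $i<N$ has $r_i(y)+|r_i(-y)|\leq2/(N-1)$. Let $w$ be $y$ with its $i$th entry lowered to 1, so that $w$ sums to zero. By convexity, $\partial^+r_i^+(w)\leq r_i(y)$ and $\partial^-r_i^-(-w)\geq-|r_i(-y)|$.

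At each of the steps $s$ and $t$, take the loads $w$ if the band is a buying band, and $-w$ if it is a selling band. If it is a point, let member $i$ alone import or export one unit at that price. By \eqref{eq:ft} and \eqref{eq:bill2},
\begin{align*}
\partial^-f^s&=\min I,&\partial^-b_i^s&\geq p(I)-\Gamma|r_i(-y)|,\\
\partial^+f^t&=\max J,&\partial^+b_i^t&\leq p(J)+\Gamma r_i(y).
\end{align*}
A small shift from $s$ to $t$ is harmful, and its slope for $b_i$ is at most $-\eta+2\Gamma/(N-1)<0$. By Lemma \ref{lem:test}, the billing does not sustain the optimum.\qed

\subsection{Proof of Theorem \ref{thm:unique}}
Admissibility gives $b_i(0)=0$, so we may assume $b_i^t(0)=0$ for all $t$. Then \textbf{P1} and \textbf{P2} hold at each step separately. In particular, retail prices apply at every step where nothing is shared.

Let $s\neq t$ be daylight steps with loads $y$ and $w$. We claim that
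\begin{equation}\label{eq:pair}
y_i=-w_i\geq0\ \text{ and }\ \sum_jy_j\leq0\leq\sum_jw_j\quad\Longrightarrow\quad b_i^s(y)+b_i^t(w)\leq0 .
\end{equation}
For $y_i=0$ this is \textbf{P2}. Otherwise, member $i$ cancels her load by a shift of slope $\imp^t-\expo^s>0$, and Lemma \ref{lem:test} applies.

\emph{Balanced steps.} If $y$ and $w$ both sum to zero, we may exchange $s$ and $t$, so the sign of $y_i$ in \eqref{eq:pair} is irrelevant. Take $w=-y$ and sum over $i$. By \textbf{P1}, equality holds for each member: $b_i^s(y)=-b_i^t(-y)$. If $y'$ also sums to zero and $y_i'=y_i$, then $b_i^s(y')\leq-b_i^t(-y)=b_i^s(y)$, and conversely. So at balanced loads $b_i^s(y)=\phi_i(y_i)$ for some function $\phi_i$.

We have $\phi_i(0)=0$, and $\sum_i\phi_i(y_i)=0$ whenever $\sum_iy_i=0$. Loads with two nonzero entries give $\phi_i(x)=-\phi_j(-x)$ for $i\neq j$. As $N\geq3$, the $\phi_i$ are one odd function $\phi$. Loads with three nonzero entries show that $\phi$ is additive. It is bounded above on $[0,1]$ by \textbf{P2}, hence linear: $\phi(x)=px$. The identity $b_i^s(y)=-b_i^t(-y)$ shows that $p$ is the same at all daylight steps, and \textbf{P2} gives $\expo^s\leq p\leq\imp^s$.

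\emph{Unbalanced steps.} Let $y$ have sum $Y\neq0$. At step $t$, let $w$ give the load $-Y$ to one member other than $i$, and zero to the rest. If member $i$ takes the loads $y_i-Y$ at $s$ and $Y$ at $t$ instead, both steps are balanced and she pays $py_i$. The shift from there to $(y,w)$ is harmful by \textbf{A1}. Therefore
\[
py_i\leq b_i^s(y)+b_i^t(w)\leq b_i^s(y).
\]
If $y_iY\leq0$, apply \eqref{eq:pair} with a balanced $w$, exchanging $s$ and $t$ if needed. This gives $b_i^s(y)\leq py_i$.

So the excess $b_i^s(y)-py_i$ is nonnegative, and vanishes unless $y_iY>0$. For $Y>0$, the excesses sum to $(\imp^s-p)Y$ by \textbf{P1}, and each is at most $(\imp^s-p)y_i^+$ by \textbf{P2}. They are thus of the form $(\imp^s-p)r_i$ for a key $r$, which is arbitrary if $\imp^s=p$. The case $Y<0$ is symmetric. This is \eqref{eq:bill2} at the constant price $p$.

\emph{The price.} Let an intermediate price $v$ occur at step $h$. Let $\bar l=u_h$ if it is an import price and $\bar l=-u_h$ otherwise. Take a daylight step $s\neq h$ with $\imp^s=\hi$, and the loads $l_1=\bar l+u_h-u_s$ and $l_2=u_s$. Member 1 pays $B(\bar l)+v-p$, and her return to $\bar l$ is harmful. Hence $v\leq p$. Using instead a daylight step $t\neq h$ with $\expo^t=\lo$, and the loads $l_1=\bar l-u_h+u_t$ and $l_2=-u_t$, gives $p\leq v$.\qed

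\section{Guaranteed Fraction of the Saving}\label{app:B}
Let $\lo=v_0<v_1<\dots<v_{k+1}=\hi$ be the retail prices in $[\lo,\hi]$.

\subsection{Proof of Theorem \ref{thm:share}.1}
There are $m$ odd indices $j\leq k+1$. For each of them let $p=v_j$, and take as internal price $p^t$ the point of $[\expo^t,\imp^t]$ closest to $p$. With $v_{k+2}:=v_{k+1}$, the corresponding intervals $H_j=[v_{j-1},v_{j+1})$ partition $[\lo,\hi)$.

For $\theta\in\mathbb R$, replace each retail or internal price by 1 if it exceeds $\theta$, and by 0 otherwise. This defines convex functions $B_\theta$ and $f_\theta$, and bills $b_{i,\theta}$ convex in $l_i$, with $\sum_ib_{i,\theta}=f_\theta$ and $b_{i,\theta}\leq B_\theta$. Put $W_\theta(l)=\sum_iB_\theta(l_i^0)-f_\theta(l)$. Costs are linear in the prices and daily totals are fixed, so
\[
W(l)=\int_{\mathbb R}W_\theta(l)\,d\theta\qquad(l\in\Omega).
\]

\emph{(a) At every NE, $W_\theta\geq0$ for all $\theta$.} Under [FS], each one-sided derivative of $b_i^t$ is $\expo^t$, $p^t$ or $\imp^t$. The corresponding derivative of $b_{i,\theta}^t$ is its replacement by 0 or 1. This replacement is nondecreasing, so it preserves the inequalities $\partial^-b_i^s\leq\partial^+b_i^t$. By Lemma \ref{lem:exch}, a best response for $b_i$ is also one for $b_{i,\theta}$. Hence $b_{i,\theta}(l)\leq b_{i,\theta}(l_i^0,l_{-i})\leq B_\theta(l_i^0)$, and we sum over $i$.

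\emph{(b) For $\theta\notin[\lo,\hi)$, $W_\theta\leq0$ on $\Omega$.} All daylight prices receive the same replacement, so $f_\theta(l)=\sum_iB_\theta(l_i)$. By the argument of (a), $l_i^0$ minimizes $B_\theta$.

\emph{(c) For the index $j$, some NE $l^{(j)}$ maximizes $\int_{H_j}W_\theta\,d\theta$ on $\Omega$.} We apply Lemma \ref{lem:fix} to $\Phi=\int_{H_j}f_\theta\,d\theta$. If a feasible shift from $s$ to $t$ has a positive slope for $\Phi$, then $\partial^-f^s\leq\theta<\partial^+f^t$ for some $\theta\in H_j$. Both derivatives are retail prices, so $\partial^-f^s\leq p\leq\partial^+f^t$. If $L^s>0$, then $\partial^-b_i^s\leq\imp^s=\partial^-f^s\leq p$. If $L^s\leq0$, then $s\in\Td$ and $\expo^s=\partial^-f^s\leq p$, so $\partial^-b_i^s\leq p^s\leq p$. Symmetrically, $\partial^+b_i^t\geq p$. The slope for $b_i$ is thus nonnegative.

Let $l^*$ be optimal. Using (a), (c) and (b) in turn,
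\[
\sum_jW(l^{(j)})\geq\sum_j\int_{H_j}W_\theta(l^{(j)})\,d\theta\geq\int_{\lo}^{\hi}W_\theta(l^*)\,d\theta\geq W^* ,
\]
which is the claim.\qed

\subsection{Proof of Theorem \ref{thm:share}.2}
Let $\Gamma=\hi-\lo$, and let $s\in\Td$ have $\imp^s=\hi$. By \textbf{A2} there are distinct steps $t_0,\dots,t_{k+1}$, other than $s$, such that $v_0$ is the export price at $t_0$ and $v_n$ is the import price at $t_n$ for $n\geq1$. Take $M>1$ so large that $2\Gamma/(M-1)$ is below every gap $v_{n+1}-v_n$. Put
\[
\bar l_1=-Mu_{t_0}+M\sum_{n\geq2\text{ even}}u_{t_n},\qquad\bar l_2=M\sum_{n\text{ odd}}u_{t_n}.
\]
There are $m$ even indices $j\leq k$. In community $j$, members 1 and 2 have one appliance each, with loads
\[
l_1=\bar l_1+x(u_{t_j}-u_s),\qquad l_2=\bar l_2+y(u_s-u_{t_{j+1}}),\qquad x,y\in[0,1].
\]
The other members have zero load. The benchmark is $x=y=0$, and
\[
W=\Gamma\min(x,y)-(v_j-\lo)x-(\hi-v_{j+1})y .
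\]
So $W^*=v_{j+1}-v_j>0$, and a positive saving requires $x,y>0$.

Fix an admissible convex billing. Let $U_1$ be the convex cone generated by $-u_s$, $-u_{t_0}$ and the $u_{t_n}$ with $n\geq2$ even. Let $U_2$ be generated by $u_s$ and the $u_{t_n}$ with $n$ odd. On each cone $B$ is linear. On $U_1\times U_2$, the rebates $\sigma_i=B(l_i)-b_i$ are therefore nonnegative and concave in $l_i$. The other members pay nothing, so
\begin{equation}\label{eq:sum}
\sigma_1+\sigma_2=\Gamma\min(|l_1^s|,|l_2^s|).
\end{equation}
Concavity and nonnegativity give, for $l_i\in U_i$ and $0\leq\rho<1$,
\begin{equation}\label{eq:mono}
l_i'-\rho l_i\in U_i\quad\Longrightarrow\quad\sigma_i(l_i',l_{-i})\geq\rho\,\sigma_i(l_i,l_{-i}).
\end{equation}

Let $l$ be a NE of community $j$ with $x,y\geq q>0$. Put $\tau=1-1/M$, $\hat l_1=\bar l_1-qu_s$ and $\hat l_2=\bar l_2+qu_s$. Member 1 could choose $x=0$ and pay at most $B(\bar l_1)$, so $\sigma_1(l)\geq(v_j-\lo)x$. By \eqref{eq:mono} with $\rho=\tau q/x$, we get $\sigma_1(\hat l_1,l_2)\geq\tau(v_j-\lo)q$. By \eqref{eq:mono} with $\rho=\tau$, and then \eqref{eq:sum},
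\begin{equation}\label{eq:s2}
\tau\sigma_2(\hat l)\leq\sigma_2(\hat l_1,l_2)\leq\big(\Gamma-\tau(v_j-\lo)\big)q .
\end{equation}
Exchanging the roles of the two members gives
\begin{equation}\label{eq:s1}
\tau\sigma_1(\hat l)\leq\big(\Gamma-\tau(\hi-v_{j+1})\big)q .
\end{equation}

Suppose communities $j<j'$ both have a NE with a positive saving, and take $q$ small enough for both. The reading $\hat l$ is the same for the two. Add \eqref{eq:s2} for $j'$ to \eqref{eq:s1} for $j$, and use \eqref{eq:sum}:
\[
\tau\Gamma\leq2\Gamma-\tau(\Gamma+v_{j'}-v_{j+1}),\qquad\text{that is,}\qquad v_{j'}-v_{j+1}\leq\frac{2\Gamma}{M-1}.
\]
As $j'\geq j+2$, this contradicts the choice of $M$.\qed

\section{Equilibrium Selection}\label{app:C}

\subsection{Proof of Proposition \ref{prop:pareto}}
By \textbf{P1}, an optimal schedule admits no such improvement. Let $l$ be a NE that is not optimal. Here $f^t$ depends on $L^t$ only, so its derivatives are the same for all members.

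Join the networks of Lemma \ref{lem:exch} as follows. A single root feeds one node per step, through an arc carrying $L^t$, and that node feeds the meter nodes of step $t$. Decompose the difference between an optimum and $l$ into cycles as before. By convexity, some cycle through the root has a negative slope for $f$. It gives a chain of feasible shifts $s=t_0\to t_1\to\dots\to t_n=t$, each made by some member, with $\partial^+f^t<\partial^-f^s$. Take a shortest such chain. Its steps are distinct, and every inner step $h$ satisfies
\[
\partial^-f^h\leq\partial^+f^t<\partial^-f^s\leq\partial^+f^h .
\]
So $h$ is a daylight step with $L^h=0$.

Suppose $\partial^-f^s>\hi$. Then $s$ is a night step, and there is no inner step because $\partial^+f^h\leq\hi$. The single shift saves the member $\imp^s$ per unit at $s$ and costs her at most $\imp^t<\imp^s$ at $t$. This is impossible at a NE. Hence $\lo\leq\partial^+f^t<\partial^-f^s\leq\hi$.

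Perform all the shifts by the same small amount. This is feasible by convexity, and lowers $f$. Setting $r_i^t=l_i^t$ at night, we have
\[
b_i=p\sum_hl_i^h+\sum_h(\imp^h-p)(r_i^h)^++\sum_{h\in\Td}(p-\expo^h)(r_i^h)^-,
\]
where the coefficients of the residuals are nonnegative. Daily totals do not change, and inner steps stay balanced. Under [PR] and [FS], every $r_i$ is nondecreasing in every load.

If $L^s>0$, no term at $s$ increases. If $L^s\leq0$, then $\expo^s=\partial^-f^s>\lo$, so $\expo^s=p$ and the terms at $s$ stay zero. Likewise, no term at $t$ increases if $L^t<0$. If $L^t\geq0$, then $\imp^t=\partial^+f^t<\hi$, so $\imp^t=p$ and the terms at $t$ stay zero. No bill rises, and their sum falls.\qed

\begin{thebibliography}{99}
\bibitem{Dir} Directive (EU) 2018/2001 on the promotion of the use of energy from renewable sources, 2018.
\bibitem{Mus} A.~D. Mustika, R.~Rigo-Mariani, V.~Debusschere and A.~Pachurka, A two-stage management strategy for the optimal operation and billing in an energy community with collective self-consumption, \emph{Applied Energy} 310, 2022.
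\bibitem{LK} N.~Li and B.~Koirala, From individual consumers to energy communities: a techno-economic assessment of Swiss local electricity communities, arXiv:2604.15900.
\bibitem{SDB} L.~Sadoine, Z.~De Gr\`eve and T.~Brihaye, Valuing the electricity produced locally in renewable energy communities through noncooperative resources scheduling games, arXiv:2305.04085.
\bibitem{MR} A.-H. Mohsenian-Rad, V.~Wong, J.~Jatskevich, R.~Schober and A.~Leon-Garcia, Autonomous demand-side management based on game-theoretic energy consumption scheduling for the future smart grid, \emph{IEEE Trans. Smart Grid} 1(3), 2010.
\bibitem{SBD} L.~Sadoine, T.~Brihaye and Z.~De Gr\`eve, A decision-making framework for new member integration in renewable energy communities under prospect theory, arXiv:2606.30083.
\bibitem{AT} A.~S. Alahmed and L.~Tong, Dynamic net metering for energy communities, arXiv:2306.13677.
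\bibitem{FNLF} M.~Fabi, V.~Nadkarni, L.~Leone and M.~V.~X. Ferreira, Automated market making for energy sharing, arXiv:2512.24432.
\bibitem{FL} M.~Fabi and B.~Leloup, Verifiable settlement and pricing for local energy markets: architecture and deployment on Hyperledger Besu, arXiv:2611.16495.
\bibitem{CZLM} Y.~Chen, C.~Zhao, S.~H. Low and S.~Mei, Approaching prosumer social optimum via energy sharing with proof of convergence, arXiv:2006.10332.
\bibitem{WA} X.~Wei and A.~Anastasopoulos, Mechanism design for demand management in energy communities, arXiv:2012.00952.
\bibitem{Mou} H.~Moulin, An efficient and almost budget balanced cost sharing method, \emph{Games and Economic Behavior} 70, 2010.
\bibitem{KLSS} S.~Krogmann, P.~Lenzner, A.~Skopalik and T.~Str\"aubig, Social welfare in battery charging games, arXiv:2508.06320.
\bibitem{MS} R.~B. Myerson and M.~A. Satterthwaite, Efficient mechanisms for bilateral trading, \emph{J. Economic Theory} 29, 1983.
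\bibitem{HR} K.~M. Hagerty and W.~P. Rogerson, Robust trading mechanisms, \emph{J. Economic Theory} 42, 1987.
\bibitem{Dre} J.~H. Dr\`eze, Existence of an exchange equilibrium under price rigidities, \emph{International Economic Review} 16, 1975.
\bibitem{Spr} Y.~Sprumont, The division problem with single-peaked preferences: a characterization of the uniform allocation rule, \emph{Econometrica} 59, 1991.
\bibitem{ST} J.~Schummer and W.~Thomson, Two derivations of the uniform rule and an application to bankruptcy, \emph{Economics Letters} 55, 1997.
\bibitem{BM} A.~Bogomolnaia and H.~Moulin, Random matching under dichotomous preferences, \emph{Econometrica} 72, 2004.
\bibitem{BIMS} O.~Bochet, R.~\.Ilk{\i}l{\i}\c{c}, H.~Moulin and J.~Sethuraman, Balancing supply and demand under bilateral constraints, \emph{Theoretical Economics} 7, 2012.
\bibitem{MW} V.~Manjunath and A.~Westkamp, Strategy-proof exchange under trichotomous preferences, \emph{J. Economic Theory} 193, 2021.
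\bibitem{AMO} R.~K. Ahuja, T.~L. Magnanti and J.~B. Orlin, \emph{Network Flows}, Prentice Hall, 1993.
\bibitem{Ros} J.~B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, \emph{Econometrica} 33, 1965.
\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov and L.~G. Khachiyan, The polynomial solvability of convex quadratic programming, \emph{USSR Comput. Math. Math. Phys.} 20(5), 1980.
\end{thebibliography}

\end{document}
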